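# Characterising generalised conjunction rules for conflicting expert opinions: n + 2 outcomes are necessary and sufficient

Claude

*Autonomous unpublished manuscript*

**Abstract.** Troffaes proposed to aggregate conflicting imprecise probabilities through an imprecise mixture of the conjunctions of consistent groups of experts. His derivation assumes a hypothetical "true" lower prevision. We derive the form of the rule from two axioms on prices. Unanimity asks the aggregate to accept whatever all experts accept. Independence asks that the aggregate price of a gamble be determined by which groups are consistent, and by their buying and selling prices for that gamble. For $n\ge2$ experts and a finite space of at least $n+2$ outcomes, the rules satisfying both axioms are exactly the imprecise mixtures of conjunctions of non-empty groups, with weights that depend only on which groups are consistent. On such spaces, lower trust acquires an operational meaning, and adding commutation with Bayesian updating leaves only lower envelopes of conjunctions. The bound is sharp: every space with between $2$ and $n+1$ outcomes carries another rule that satisfies both axioms. For rules defined on all finite spaces, we also characterise these mixtures by marginalisation and by stability.

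## 1. Introduction

A modeller who has collected assessments from several experts would like to use all of them. If the assessments are consistent, she can do so by conjunction. If they conflict, conjunction incurs a sure loss. Troffaes [14] resolved the conflict with a second-order model for the beliefs of a hypothetical representative expert. When upper dual trust is vacuous, his aggregate is a lower envelope of convex combinations of conjunctions: a generalised conjunction rule.

That work leaves two basic questions. The representative expert cannot be observed, so why should the modeller act as if he existed? And why should she use this rule rather than another? For precise probabilities, such questions are answered by McConway's characterisation of the linear opinion pool [9]. But the classical axioms, when carried over to imprecise probabilities, exclude conjunction itself. What a group of experts jointly implies about a gamble is not determined by what each of them says about that gamble.

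We make one change to the classical framework: groups may quote prices, as well as individuals. With $n\ge2$ experts and finite possibility spaces, we obtain the following results.

- On a space with at least $n+2$ outcomes, unanimity and independence hold exactly for the generalised conjunction rules (Theorem 1). The second-order model is thus a consequence of the axioms. No continuity, monotonicity or symmetry is assumed.
- The characterisation fails on every space with between $2$ and $n+1$ outcomes (Theorem 2). In McConway's theorem, by contrast, three outcomes suffice for any number of experts.
- Among rules defined on all finite spaces, the same rules are singled out by unanimity and commutation with the marginalisations that hide no conflict. They are also the rules that are invariant under lossless noise and as stable as conjunction (Theorem 3).
- Under the hypotheses of Theorem 1, lower trust can be read off from first-order prices, and Troffaes's linear program for lower trust describes the most conservative rule (Corollary 1). Commutation with updating leads to Walley's rule of maximal consistent groups (Theorem 4).

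Section 2 fixes notation, and Section 3 reviews earlier work. Section 4 states the axioms and constructs the test profiles used throughout. Section 5 proves the main result and its sharpness, and Section 6 derives the consequences. An example and a discussion follow in Sections 7 and 8.

## 2. Lower previsions and conjunction

Let $\Omega$ be a finite set of outcomes. A *gamble* is a map $X\colon\Omega\to\mathbb R$. The simplex of probability mass functions is $\Delta(\Omega)$, and we write $p(X)=\sum_\omega p(\omega)X(\omega)$, also for signed $p$. A *credal set* is a non-empty compact convex subset of $\Delta(\Omega)$.

A lower prevision $\underline P$ on all gambles is *coherent* if it is positively homogeneous and super-additive, and satisfies $\underline P(X)\ge\min X$. By the lower envelope theorem [16, Sections 3.3 and 3.6], this holds if and only if $\underline P(X)=\min_{p\in C}p(X)$ for a credal set $C$, which is then unique.

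The experts form the set $N=\{1,\dots,n\}$, and $n\ge2$ throughout. A *profile* is a list $M=(M_1,\dots,M_n)$ of credal sets. A *group* is a non-empty set $J\subseteq N$. It is *consistent* if its conjunction $M_J=\bigcap_{k\in J}M_k$ is non-empty. Its buying and selling prices are then
$$\underline E_J(X)=\min_{p\in M_J}p(X),\qquad \overline E_J(X)=\max_{p\in M_J}p(X).$$

The family $\mathcal K(M)$ of consistent groups is the *conflict structure* of $M$. In general, a conflict structure is any family $\mathcal K$ of groups that contains the singletons and is closed under taking non-empty subsets.

A vector $x\in\mathbb R^{\mathcal K}$ is *increasing* if $x_J\le x_I$ whenever $J\subseteq I$, and *decreasing* if $-x$ is increasing. A *table* on $\mathcal K$ is a pair $(l,u)$ with $l$ increasing, $u$ decreasing and $l\le u$. The *price table* of $X$ in $M$ is the table on $\mathcal K(M)$ given by $l_J=\underline E_J(X)$ and $u_J=\overline E_J(X)$. In particular, equal price tables have the same conflict structure.

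## 3. Aggregation: a short review

For precise probabilities on at least three outcomes, commutation with marginalisation and preservation of zero probabilities force a linear pool [9]; see also [1]. Asking for commutation with updating as well leads to dictatorship [7].

For imprecise probabilities, Walley [15] discussed many desiderata, and considered a rule based on the maximal consistent groups. Further rules and their properties are studied in [4, 5, 11, 12]. Troffaes's model [14] builds on de Cooman's hierarchical models [3].

The representation theorems closest to ours put weights on individual experts. Crès, Gilboa and Vieille [2] derive a set of such weights from an axiom of aversion to expert uncertainty. Hill [8] derives it from unanimity and the requirement that the evaluation of an act depend only on the individual evaluations of that act. In convex geometry, Gardner, Hug and Weil [6] classify the continuous, linearly covariant operations on convex sets. None of these characterisations covers conjunction, which depends on more than the individual evaluations and is discontinuous.

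Two ideas from [6] recur below: testing an operation on planar sets, and letting injective maps degenerate to a projection. Our marginalisation axiom is motivated by Mongin's discussion of spurious unanimity [10].

## 4. Generalised conjunction rules

### 4.1. The axioms

A *rule* on $\Omega$ assigns to a profile $M$ a credal set $F(M)$, whose lower prevision we denote by $\underline F_M$. We allow partial rules, such as conjunction. The domain must consist of all profiles whose conflict structure belongs to a given collection of *admissible* structures.

**(U) Unanimity.** $\underline F_M(X)\ge\min_{k}\underline E_{\{k\}}(X)$ for all $M$ and $X$. Equivalently, $F(M)\subseteq\operatorname{conv}\bigcup_kM_k$.

**(I) Independence.** If $X$ has the same price table in $M$ and in $M'$, then $\underline F_M(X)=\underline F_{M'}(X)$.

Axiom (I) allows the modeller to process the table in any way she likes, and differently for different gambles. We shall use (U) in the following form:
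$$p(X)\le p(Y)+c\ \text{ for all }p\in\textstyle\bigcup_kM_k\quad\Longrightarrow\quad \underline F_M(X)\le\underline F_M(Y)+c.\tag{1}$$

**Definition 1.** A rule is a *generalised conjunction rule* if for each admissible $\mathcal K$ there is a credal set $A_{\mathcal K}\subseteq\Delta(\mathcal K)$ such that, whenever $\mathcal K(M)=\mathcal K$,
$$\underline F_M(X)=\min_{\alpha\in A_{\mathcal K}}\sum_{J\in\mathcal K}\alpha_J\,\underline E_J(X)\quad\text{for all }X.\tag{2}$$

The lower prevision $\underline Q_{\mathcal K}$ of $A_{\mathcal K}$ is a second-order model. It expresses beliefs about which of the conjunctions is the true lower prevision. Formula (2) always defines a coherent lower prevision, and it clearly satisfies (U) and (I). Conjunction, the unanimity rule and the linear pools are special cases.

### 4.2. Test profiles

We need profiles with prescribed prices. The construction adapts the familiar representation of a simplicial complex by convex sets, one point being placed for each face (see [13] for background). Call a profile *positive* if all its mass functions are strictly positive.

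**Lemma 1.** *Let $\mathcal K$ be a conflict structure. Let $Z_1,\dots,Z_r$ be gambles, where $|\Omega|\ge n+r$, and put $\pi(p)=(p(Z_1),\dots,p(Z_r))$. For each $J\in\mathcal K$, let $P_J$ be a non-empty finite set of strictly positive mass functions. Assume that $\pi$ is injective on the affine hull $B$ of $\bigcup_JP_J$. Then there is a positive profile $M$ with $\mathcal K(M)=\mathcal K$ and*
$$\pi(M_J)=\operatorname{conv}\bigcup_{J\subseteq I\in\mathcal K}\pi(P_I)\qquad(J\in\mathcal K).$$

*Proof.* Let $H=\{z\in\mathbb R^n:\sum_kz_k=0\}$. For a group $I$, put $v_I=\mathbf 1_I-\frac{|I|}{n}\mathbf 1\in H$. Define
$$C_k=\operatorname{conv}\{(p,v_I):k\in I\in\mathcal K,\ p\in P_I\}\subseteq B\times H.$$
We claim that, for every group $J$,
$$\bigcap_{k\in J}C_k=\operatorname{conv}\{(p,v_I):J\subseteq I\in\mathcal K,\ p\in P_I\}.\tag{3}$$
The inclusion $\supseteq$ is clear. If $k\in I$, then $(v_I)_k-(v_I)_j=1-\mathbf 1_I(j)\ge0$. Hence $z_k\ge z_j$ on $C_k$, and a point $(p,z)$ in the left-hand side of (3) has $z_k=z_j$ for all $j,k\in J$. Fix $k\in J$ and write this point as a convex combination of generators of $C_k$. Since $z_k-z_j=0$, every generator with positive weight has $j\in I$. This holds for each $j\in J$, which proves (3). The intersection is therefore empty exactly when $J\notin\mathcal K$.

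The signed mass functions $w$ with $w(1)=0$ and $\pi(w)=0$ form a space of dimension at least $|\Omega|-1-r\ge n-1$. Let $\iota$ be an injective linear map from $H$ into that space. For $\delta>0$, the affine map $(p,z)\mapsto p+\delta\iota(z)$ is injective on $B\times H$, because $\pi$ recovers $p$. For small $\delta$ it sends all generators to strictly positive mass functions. Let $M_k$ be the image of $C_k$. ∎

A table is *interior for $X$* if all its entries lie in the open interval $(\min X,\max X)$.

**Lemma 2.** *Let $\mathcal K$ be a conflict structure.*

*(a) If $|\Omega|\ge n+1$, every table on $\mathcal K$ that is interior for $X$ is the price table of $X$ in some profile.*

*(b) Let $|\Omega|\ge n+2$, and let $S_J\subseteq\mathbb R^2$ be non-empty and finite for each $J\in\mathcal K$. There are gambles $X,Y$, with $1,X,Y$ linearly independent, and a positive profile $M$ with $\mathcal K(M)=\mathcal K$, such that*
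$$\{(p(X),p(Y)):p\in M_J\}=\operatorname{conv}\bigcup_{J\subseteq I\in\mathcal K}S_I\qquad(J\in\mathcal K).$$
*If all the points have a positive second coordinate, $Y$ can be taken strictly positive.*

*Proof.* (a) Choose strictly positive $p,q\in\Delta(\Omega)$ with $p(X)<\min l$ and $q(X)>\max u$. Let $P_J$ consist of the points of the segment $[p,q]$ at which the expectation of $X$ is $l_J$ or $u_J$. Apply Lemma 1 with $r=1$.

(b) Choose a triangle that contains all $S_J$ in its interior. In the last case, choose it inside the open upper half-plane. Let $(X,Y)$ send three outcomes to its vertices, and all other outcomes to its centroid $c$. For $s\in\mathbb R^2$, regard the barycentric coordinates $b(s)$ as a signed mass function on those three outcomes. With $q$ uniform on $\Omega$, put
$$\sigma(s)=b(s)+\delta\,(q-b(c)).$$
The map $\sigma$ is affine, and the expectation of $(X,Y)$ under $\sigma(s)$ is $s$. For small $\delta>0$, the sets $P_J=\sigma(S_J)$ consist of strictly positive mass functions. Apply Lemma 1 with $r=2$. ∎

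## 5. Main result

**Theorem 1.** *Let $|\Omega|\ge n+2$. A rule on $\Omega$ satisfies (U) and (I) if and only if it is a generalised conjunction rule. For each admissible $\mathcal K$, the rule determines $\underline Q_{\mathcal K}$ uniquely on the increasing vectors.*

Only the increasing vectors enter (2), so no stronger uniqueness can be expected.

*Proof.* We have seen that (2) implies (U) and (I). Conversely, assume both axioms, and fix an admissible $\mathcal K$. If $(l,u)$ is interior for $X$, let $\phi_X(l,u)$ be the value of $\underline F_M(X)$ in any profile in which $X$ has this table. It is well defined by Lemma 2(a) and (I).

*Step 1: the gamble does not matter.* Let $(l,u)$ be interior for both $X$ and $Y$. Choose $c_0<\min l$ and $c_1>\max u$ in the open ranges of both gambles. There are affinely independent, strictly positive mass functions $p,q,p',q'$ with
$$p(X)=p'(Y)=c_0,\qquad q(X)=q'(Y)=c_1.$$
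Indeed, each of them ranges over a non-empty relatively open subset of an affine space of dimension $|\Omega|-2\ge2$. Choose $p$ and $q$ freely, and $p'$ off the line through them. The plane through these three points is not contained in the level set from which $q'$ is to be chosen, since $p'(Y)\ne c_1$. It meets that set in at most a line, which $q'$ can avoid.

Hence there is a gamble $Z$ with $p(Z)=p'(Z)=c_0$ and $q(Z)=q'(Z)=c_1$. The table is interior for $Z$. Apply Lemma 1 to the two gambles $X$ and $Z$, with the sets $P_J\subseteq[p,q]$ used in Lemma 2(a). In the resulting profile both gambles have the table $(l,u)$, and they have equal expectations throughout each $M_k$. By (1), $\phi_X(l,u)=\phi_Z(l,u)$. The segment $[p',q']$ similarly gives $\phi_Z(l,u)=\phi_Y(l,u)$.

We thus have a single function $\phi$ on all tables on $\mathcal K$. By coherence,
$$\phi(\lambda l+c,\lambda u+c)=\lambda\phi(l,u)+c\qquad(\lambda>0,\ c\in\mathbb R).\tag{4}$$
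In a positive profile, the table of every non-constant gamble is interior. So $\phi$ gives the aggregate prices of $X$, $Y$ and $X+Y$ in each application of Lemma 2(b) below.

*Step 2: monotonicity.* Let $(l,u)$ and $(l',u')$ be tables with $l\le l'$ and $u\le u'$. Apply Lemma 2(b) with
$$S_J=\{(l_J,l'_J),\ (u_J,u'_J)\}.$$
Then $X$ and $Y$ have the two given tables, and $p(X)\le p(Y)$ on each $M_k$. By (1), $\phi(l,u)\le\phi(l',u')$. Together with (4), this shows that $\phi$ is $1$-Lipschitz for the maximum norm.

*Step 3: selling prices do not matter.* Given a table $(l,u)$, put $l^*_J=\max\{l_I:J\subseteq I\in\mathcal K\}$. Then $l^*$ is decreasing and $l\le l^*\le u$. Apply Lemma 2(b) with
$$S_J=\{(l_J,l_J),\ (u_J,l^*_J),\ (l^*_J,u_J)\}.$$
Both $X$ and $Y$ have the table $(l,u)$, whereas $X+Y$ has the table $(2l,u+l^*)$. Super-additivity of $\underline F_M$ and (4) give
$$\phi\bigl(l,\tfrac12(u+l^*)\bigr)\ge\phi(l,u).$$
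Iterating and passing to the limit, we find $\phi(l,l^*)\ge\phi(l,u)$. Step 2 gives the reverse inequality. Hence $\phi(l,u)=\psi(l)$, where $\psi(l)=\phi(l,l^*)$. The function $\psi$ is defined on all increasing vectors. It is monotone, positively homogeneous and $1$-Lipschitz, and $\psi(l+c)=\psi(l)+c$.

*Step 4: the weights.* For increasing $l$ and $l'$, apply Lemma 2(b) with $S_J=\{(l_J,l'_J)\}$. The buying prices of $X$, $Y$ and $X+Y$ are $l$, $l'$ and $l+l'$. Therefore $\psi(l+l')\ge\psi(l)+\psi(l')$.

For arbitrary $x\in\mathbb R^{\mathcal K}$, define the increasing vector $x^\circ_J=\min\{x_I:J\subseteq I\in\mathcal K\}$, and put $\underline Q_{\mathcal K}(x)=\psi(x^\circ)$. We have $(x+y)^\circ\ge x^\circ+y^\circ$ and $x^\circ\ge\min x$. So $\underline Q_{\mathcal K}$ is a coherent lower prevision on $\mathcal K$, and it agrees with $\psi$ on increasing vectors. Its credal set $A_{\mathcal K}$ gives (2) whenever the table of $X$ is interior.

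*Step 5: the boundary.* Let $M$ be any profile with structure $\mathcal K$, and let $X$ have the table $(l,u)$. For constant $X$ there is nothing to prove. Otherwise, let $\omega_-$ and $\omega_+$ minimise and maximise $X$. Let $Tp$ be the mass function on $\{\omega_-,\omega_+\}$ under which $X$ has expectation $p(X)$. For $0<\varepsilon<1$, put
$$T_\varepsilon p=(1-\varepsilon)Tp+\varepsilon p.$$
This affine map preserves the expectation of $X$. It is injective, because $T_\varepsilon p$ determines $p(X)$, hence $Tp$, hence $p$. So $X$ still has the table $(l,u)$ in the profile $M^\varepsilon=(T_\varepsilon M_k)_k$.

Since $|\Omega|\ge4$, there is a gamble $Y$ that equals $X$ at $\omega_\pm$ and has $\min Y<\min X$ and $\max Y>\max X$. On each $M_k^\varepsilon$, the expectations of $X$ and $Y$ differ by at most $\varepsilon\max|X-Y|$. The table $(l^\varepsilon,u^\varepsilon)$ of $Y$ in $M^\varepsilon$ therefore tends to $(l,u)$, and is interior for $Y$ when $\varepsilon$ is small. By (I) and (1),
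$$\underline F_M(X)=\underline F_{M^\varepsilon}(X)=\psi(l^\varepsilon)+O(\varepsilon)\longrightarrow\psi(l).$$
This proves (2). Uniqueness follows from Lemma 2(a), since every increasing vector occurs as a vector of buying prices. ∎

### 5.1. The bound is sharp

**Theorem 2.** *If $2\le|\Omega|\le n+1$, there is a rule on $\Omega$, defined on all profiles, that satisfies (U) and (I) and is not a generalised conjunction rule.*

The reason is a rigidity of intersections in dimension $d=|\Omega|-1$. Its proof is Radon's argument for Helly's theorem. Put $D=\{1,\dots,d\}$.

**Lemma 3.** *Let $2\le d\le n$, and let $x$ minimise the expectation of $X$ over $M_D$. Suppose that for each $k\in D$ there is a point $x_k\in M_{D\setminus\{k\}}$ with $x_k(X)<x(X)$. Then for every $y\in M_D$ there are $\lambda_k\ge0$ with*
$$y-x=\sum_{k\in D}\lambda_k(x-x_k).$$

*Proof.* Put $f=y-x$ and $e_k=x_k-x$. These $d+1$ vectors lie in a space of dimension $d$. So there is a non-trivial relation $\mu f+\sum_k\mu_ke_k=0$ with $\mu\ge0$. Let
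$$w=\mu f+\sum_{\mu_k>0}\mu_ke_k=\sum_{\mu_k<0}|\mu_k|e_k.$$
The directions that lead from $x$ into $M_j$ form a convex cone, which contains $f$ and every $e_k$ with $k\ne j$. For each $j\in D$, one of the two expressions for $w$ omits $e_j$. Hence $x+\eta w\in M_D$ for small $\eta>0$, and so $w(X)\ge0$.

Since $e_k(X)<0$ for all $k$, no $\mu_k$ is negative. For the same reason, $\mu=0$ is impossible. Take $\lambda_k=\mu_k/\mu$. ∎

Thus the imprecision of $M_D$ is tied to the gains in price made by completing the group. We exploit this with a function that is convex only when such a relation holds.

For $a\in[0,\infty)^d$ and $s\ge0$, write $\Lambda=\sum_ka_k$ and let $\|a\|$ be the Euclidean norm. Define
$$G(a,s)=\frac{\Lambda+\|a\|}{4d}+\frac1{40d^4}\,\frac{\Lambda s}{\Lambda+s}\prod_{k=1}^d\Bigl(\frac{a_k}{\Lambda}\Bigr)^2,$$
with $G=0$ when $\Lambda=0$. This function is continuous and positively homogeneous, and $0\le G\le\Lambda/d$.

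**Lemma 4.** *Let $d\ge2$.*

*(a) Where $\Lambda>0$, the function $G$ is smooth, with $\partial G/\partial s\ge0$ and $0\le\partial G/\partial a_k\le1/d$.*

*(b) For every $\lambda\in[0,\infty)^d$, the map $a\mapsto G(a,\lambda\cdot a)$ is convex on $(0,\infty)^d$.*

*Proof.* Put $g(x)=x/(1+x)$ and $\chi(a)=\prod_ka_k^2$. The second term of $G$ is $\beta/(40d^4)$, where $\beta=\Lambda\,g(s/\Lambda)\,\chi(a/\Lambda)$.

(a) Clearly $\partial\beta/\partial s\ge0$. With $g$ evaluated at $x=s/\Lambda$ and $\chi$ at $a/\Lambda$,
$$\frac{\partial\beta}{\partial a_k}=(g-xg')\chi+g\,(\partial_k\chi-2d\chi).$$
This is at most $3+2d\le4d$ in absolute value. The corresponding derivative of the first term of $G$ lies in $[\frac1{4d},\frac1{2d}]$. The bounds follow.

(b) By homogeneity, it suffices to prove convexity on the slice $\Lambda=1$. Differentiate along a direction $w$ with $\sum_kw_k=0$. Since $(a\cdot w)^2\le(\|a\|^2-1/d)\|w\|^2$ and $\|a\|\le1$,
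$$\|a\|''=\frac{\|a\|^2\|w\|^2-(a\cdot w)^2}{\|a\|^3}\ge\frac{\|w\|^2}{d}.$$
Put $\rho=\max_k|w_k|/a_k$ and $s=\lambda\cdot a$. Then
$$|s'|\le\rho s,\qquad|\chi'|\le2d\chi\rho,\qquad|\chi''|\le4d^2\chi\rho^2,\qquad\chi\rho^2\le\|w\|^2.$$
Also $0\le g\le1$, $|xg'(x)|\le1$ and $|x^2g''(x)|\le2$. On the slice $\beta=\chi\,g(s)$, so
$$|\beta''|\le(4d^2+4d+2)\|w\|^2\le10d^2\|w\|^2.$$
The second derivative of $G$ is therefore at least $\bigl(\frac1{4d^2}-\frac{10d^2}{40d^4}\bigr)\|w\|^2=0$. ∎

*Proof of Theorem 2.* If $|\Omega|=2$, let $F(M)$ consist of the midpoint of $M_1$. Its price is $\frac12(l_{\{1\}}+u_{\{1\}})$, so (U) and (I) hold. This rule is precise when all experts are vacuous, which (2) does not allow.

Now let $2\le d\le n$. If $D$ is inconsistent, use the unanimity rule $F(M)=\operatorname{conv}\bigcup_kM_k$. Otherwise, with $(l,u)$ the price table of $X$, put
$$\underline F_M(X)=l_D-G(a,s),\qquad a_k=l_D-l_{D\setminus\{k\}},\qquad s=u_D-l_D.\tag{5}$$
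This satisfies (I) and is positively homogeneous. Moreover, $G\le\Lambda/d$ gives
$$\underline F_M(X)\ge\frac1d\sum_{k\in D}l_{D\setminus\{k\}}\ge\min_kl_{\{k\}}\ge\min X.$$
Both coherence and (U) will follow once we show that (5) is concave in $X$.

Each $M_k$ is the intersection of a decreasing sequence of polytopes in $\Delta(\Omega)$. By compactness, the prices in (5) converge along these sequences. We may therefore assume that all $M_k$ are polytopes.

Consider a line of gambles $X_t=X+tW$. The prices $l_D$ and $l_{D\setminus\{k\}}$ are concave and piecewise affine in $t$, and $u_D$ is convex and piecewise affine.

Take an open interval on which all these prices are affine. Choose $x\in M_D$, $x_k\in M_{D\setminus\{k\}}$ and $y\in M_D$ attaining $l_D$, $l_{D\setminus\{k\}}$ and $u_D$ at one point of the interval. They attain these prices throughout it, because a non-negative affine function with an interior zero vanishes. For the same reason, each $a_k$ is either identically zero or positive throughout.

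- If some $a_k$ is zero, the second term of $G$ vanishes, and $G$ is convex in $t$.
- If all $a_k$ are positive, Lemma 3 gives a fixed $\lambda\ge0$ with $s(t)=\lambda\cdot a(t)$ on the interval. Then $G$ is convex in $t$ by Lemma 4(b).

In both cases (5) is concave on the interval.

Now consider a break point. If $\Lambda>0$ there, Lemma 4(a) shows that (5) is a smooth function of the prices, with
$$\frac{\partial\underline F_M}{\partial l_{D\setminus\{k\}}}=\frac{\partial G}{\partial a_k}\ge0,\qquad
\frac{\partial\underline F_M}{\partial l_D}=1-\sum_k\frac{\partial G}{\partial a_k}+\frac{\partial G}{\partial s}\ge0,\qquad
\frac{\partial\underline F_M}{\partial u_D}=-\frac{\partial G}{\partial s}\le0.$$
The slopes of the buying prices can only drop, and that of $u_D$ can only rise. So the slope of (5) can only drop. If $\Lambda=0$ at the break point, then $G$ attains its minimum there and is convex on either side. It is therefore convex near that point, while $l_D$ is concave. This proves concavity.

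Finally, apply Lemma 2(a) to the $d$ experts in $D$, with all groups consistent and $l_J=|J|$. Do so twice for the same gamble, once with $u_J=d$ and once with $u_J=d+1$ for all $J$. Let any remaining experts be vacuous. The two profiles have the same conflict structure and the same buying prices for this gamble. But every $a_k$ equals $1$, while $s=0$ in one profile and $s=1$ in the other. So (5) takes different values, and the rule is not of the form (2). ∎

## 6. Consequences

### 6.1. Marginalisation and stability

A *universal rule* consists of a rule on every finite space, all with the same admissible structures. A *stochastic map* is an affine map $T\colon\Delta(\Omega)\to\Delta(\Omega')$. It is a *marginalisation* if it is induced by a map $\Omega\to\Omega'$. Write $TM=(TM_k)_k$.

We say that $T$ *hides no conflict in $M$* if
$$T(M_J)=\bigcap_{k\in J}TM_k\quad\text{for every group }J.$$
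In words, whenever a group can agree on a distribution after applying $T$, it can also agree on a distribution that gives rise to it. Injective maps hide no conflict. Conjunction can only be expected to commute with maps of this kind, which suggests the following axioms.

**(M) Marginalisation.** $F(TM)=TF(M)$ for every marginalisation $T$ that hides no conflict in $M$.

**(N) Lossless noise.** $F(TM)=TF(M)$ for every injective stochastic map $T$.

**(S) Stability relative to conjunction.** If $\mathcal K(M^i)=\mathcal K(M)$ for all $i$, and $M^i_J\to M_J$ for every $J\in\mathcal K(M)$, then $F(M^i)\to F(M)$.

Convergence is in the Hausdorff distance, which for credal sets on a finite space amounts to point-wise convergence of lower previsions.

**Theorem 3.** *For a universal rule, the following are equivalent.*

*(a) It satisfies (U) and (M).*

*(b) It satisfies (N) and (S).*

*(c) It is a generalised conjunction rule, with sets $A_{\mathcal K}$ that do not depend on $\Omega$.*

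*Proof.* (c)⇒(b). If $T$ hides no conflict, the table of $X'$ in $TM$ is the table of $\omega\mapsto(T\delta_\omega)(X')$ in $M$. This gives (N). Axiom (S) holds because (2) is continuous in the prices.

(b)⇒(a). Let $T$ be any stochastic map that hides no conflict in $M$. On the disjoint union $\Omega'\sqcup\Omega$, define
$$T_\varepsilon p=(1-\varepsilon)Tp\oplus\varepsilon p,$$
and let $j$ be the inclusion of $\Delta(\Omega')$ in $\Delta(\Omega'\sqcup\Omega)$. The maps $j$ and $T_\varepsilon$, for $0<\varepsilon<1$, are injective. As $\varepsilon\to0$,
$$(T_\varepsilon M)_J=T_\varepsilon(M_J)\to jT(M_J)=(jTM)_J.$$
By (N) and (S),
$$jF(TM)=F(jTM)=\lim F(T_\varepsilon M)=\lim T_\varepsilon F(M)=jTF(M).$$
So $F(TM)=TF(M)$, and in particular (M) holds.

For (U), fix $X$ and let $R$ be the polytope of all $p\in\Delta(\Omega)$ with $p(X)\ge\min_k\underline E_{\{k\}}(X)$. Let $V$ be its vertex set, and $T\colon\Delta(V)\to R$ the natural surjection. The profile $M'_k=T^{-1}(M_k)$ satisfies $TM'=M$, and $T$ hides no conflict in it. Hence $F(M)=TF(M')\subseteq R$.

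(a)⇒(c). Suppose that $X$ in $M$ and $X'$ in $M'$ have the same table, on possibly different spaces. Writing $r_1,r_2$ for the marginals of $r$, put
$$\widetilde M_k=\{r\in\Delta(\Omega\times\Omega'):r_1\in M_k,\ r_2\in M'_k,\ r_1(X)=r_2(X')\}.$$
For each $p\in M_J$ there is a $p'\in M'_J$ with $p'(X')=p(X)$, and then $p\otimes p'\in\widetilde M_J$. So the first marginal of $\widetilde M_J$ is $M_J$, and likewise the second is $M'_J$. Neither projection hides a conflict. By (M) and (1),
$$\underline F_M(X)=\underline F_{\widetilde M}(X)=\underline F_{\widetilde M}(X')=\underline F_{M'}(X').$$
The aggregate price is therefore one function of the table, common to all spaces. Every table occurs on a space with $n+2$ outcomes, where Theorem 1 identifies this function. ∎

The provisos in (M) and (S) are what make room for conjunction. Suppose that a universal rule, defined on all profiles, satisfies (U) and commutes with *all* marginalisations. The last argument then only needs the individual price intervals to agree. By Lemma 2(a) we may take the experts in $M'$ to be pairwise conflicting, so that (2) reduces to one set of weights on individuals. The same conclusion follows from (N) and full Hausdorff continuity, because the argument for (b)⇒(a) then applies to every $T$. We thus recover the imprecise linear pools of [2, 8], in line with [6].

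### 6.2. An operational interpretation of lower trust

For $t\in[0,1]$, say that a rule *trusts expert $k$ to degree $t$ on $\mathcal K$* if
$$\underline F_M(X)\ge t\,\underline E_{\{k\}}(X)+(1-t)\min X$$
for all gambles and all profiles with structure $\mathcal K$. This condition mentions first-order prices only. For $t=1$ it is the behavioural trust of [14, Definition 1].

**Corollary 1.** *Let $|\Omega|\ge n+2$, let $\mathcal K$ be a conflict structure, and let $t_1,\dots,t_n\in[0,1]$. A rule on the profiles with structure $\mathcal K$ that satisfies (U) and (I), and trusts each expert $k$ to degree $t_k$, exists if and only if*
$$A(t)=\Bigl\{\alpha\in\Delta(\mathcal K):\sum_{J\ni k}\alpha_J\ge t_k\text{ for all }k\Bigr\}$$
*is non-empty. The point-wise smallest such rule is given by (2) with $A_{\mathcal K}=A(t)$.*

*Proof.* By Theorem 1, it suffices to show that (2) trusts expert $k$ to degree $t$ if and only if
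$$\tau:=\min_{\alpha\in A_{\mathcal K}}\sum_{J\ni k}\alpha_J\ge t.$$
Sufficiency follows from $\underline E_J(X)\ge\underline E_{\{k\}}(X)$ for $J\ni k$, and $\underline E_J(X)\ge\min X$ for all $J$. For necessity, take $X$ with $\min X=0$ and $\max X=2$. By Lemma 2(a), the buying prices $l_J=\varepsilon+\mathbf 1_J(k)$ occur for every $0<\varepsilon<1$. They give $\varepsilon+\tau\ge t(1+\varepsilon)$. Let $\varepsilon\to0$. ∎

This is the linear program of [14, Theorem 2] for lower trust only, with no weight on the empty group. The constraint there sums over all $J$ with $M_J\subseteq M_k$. That gives the same optimum, because weight can be moved from $J$ to $\{k:M_J\subseteq M_k\}$ without changing the conjunction.

To allow weight on the empty group as well, add a further expert with trust zero, and let him report the vacuous model. Corollary 1 then applies when $|\Omega|\ge n+3$.

### 6.3. Special case: rules that commute with updating

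For a strictly positive likelihood $L$ on $\Omega$, let $p^L=Lp/p(L)$. Apply this operation element-wise to credal sets and profiles. It is a bijection of $\Delta(\Omega)$ that maps segments onto segments, so it commutes with intersections and convex hulls.

**(B) Updating.** $F(M^L)=F(M)^L$ for every strictly positive $L$.

A rule *overrules no group* if $F(M)\cap M_J\ne\emptyset$ for all $M$ and all $J\in\mathcal K(M)$.

**Theorem 4.** *Let $|\Omega|\ge n+2$. A rule satisfies (U), (I) and (B) if and only if, for each admissible $\mathcal K$, there is a non-empty $\mathcal W\subseteq\mathcal K$ such that*
$$F(M)=\operatorname{conv}\bigcup_{J\in\mathcal W}M_J\qquad\text{whenever }\mathcal K(M)=\mathcal K.\tag{6}$$
*Among these rules, consider those with a given domain that overrule no group. There is a unique most informative one, and it takes for $\mathcal W$ the maximal consistent groups.*

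*Proof.* The rules (6) clearly satisfy the three axioms. Conversely, let $\psi$ be the restriction of $\underline Q_{\mathcal K}$ to increasing vectors, as provided by Theorem 1.

Let $l$ and $l'$ be increasing vectors with $l_Jl'_J>0$ for all $J$. Apply Lemma 2(b) with $S_J=\{(l_J,l_J/l'_J)\}$, and denote the second, strictly positive gamble by $L$. The buying prices of $X$ in $M$ are $l$. Since $p^L(X/L)=p(X)/p(L)$, those of $X/L$ in $M^L$ are $l'$. By (B),
$$\psi(l)=\min_{p\in F(M)}p(X),\qquad\psi(l')=\min_{p\in F(M)}\frac{p(X)}{p(L)}.$$
Consequently,
$$\psi(l)\ge0\iff\psi(l')\ge0.\tag{7}$$

Call $U\subseteq\mathcal K$ an *up-set* if $\mathbf 1_U$ is increasing. Applying (7) to the vectors $\mathbf 1_U-c$, for $0<c<1$, shows that $\psi(\mathbf 1_U)\in\{0,1\}$. Let $\mathcal W$ be the intersection of the up-sets with $\psi(\mathbf 1_U)=1$. Every $\alpha\in A_{\mathcal K}$ is concentrated on $\mathcal W$. Hence $\mathcal W$ is a non-empty up-set, and $\psi(l)\ge\min_{J\in\mathcal W}l_J$.

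For the reverse inequality, let $c<\psi(l)$ differ from all entries of $l$, and put $U=\{J:l_J>c\}$. Applying (7) to $l-c$ and $\mathbf 1_U-\frac12$ gives $\psi(\mathbf 1_U)=1$. So $\mathcal W\subseteq U$, that is, $\min_{J\in\mathcal W}l_J>c$. This proves (6).

The rule based on the maximal consistent groups overrules no group, because each consistent group is contained in a maximal one. Suppose instead that the up-set $\mathcal W$ omits a maximal group $J$. By Lemma 2(a), realise the table $(l,l^*)$ with $l=\mathbf 1_{\mathcal W}$ and $l^*$ as in the proof of Theorem 1. Then $\underline F_M(X)=1$ and $\overline E_J(X)=0$, so $J$ is overruled. Thus every rule (6) that overrules no group includes all maximal groups, and its credal sets contain those of the stated rule. ∎

The rule singled out is the one considered by Walley [15]. It is conjunction when the experts are consistent, and the unanimity rule when they conflict pairwise.

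## 7. A numerical example

Consider the hydrogen atom of [14, Section 7]. There are three experts and twenty outcomes, so Theorem 1 applies. The consistent groups, and their buying prices for the energy level $X$ as computed there, are:

| $J$ | $\{1\}$ | $\{2\}$ | $\{3\}$ | $\{1,2\}$ | $\{1,3\}$ |
|---|---|---|---|---|---|
| $\underline E_J(X)$ | $-13.6$ | $-13.6$ | $-0.24$ | $-13.6$ | $-0.24$ |

By Theorem 1 and the proof of Corollary 1, *every* rule that satisfies (U) and (I), and is defined on this profile, gives
$$\underline F_M(X)=-13.6+13.36\,\tau.$$
Here $\tau$ is the largest degree to which the rule trusts the third expert on this conflict structure. The value $-6.92$ found in [14] corresponds to $\tau=\frac12$. Conversely, a modeller who follows the two axioms and quotes $-6.92$ has revealed this degree of trust.

If her rule also commutes with updating, Theorem 4 leaves only $\tau=0$ and $\tau=1$. If in addition she overrules no group, she must retain $\{1,2\}$, and her price is $-13.6$.

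## 8. Discussion and conclusion

The generalised conjunction rule was introduced as the outcome of one particular hierarchical model. We have shown that, given at least $n+2$ outcomes, any coherent modeller who respects unanimity and independence behaves as if she held a second-order lower prevision on the consistent groups. Her prices identify it on the increasing gambles, and lower trust is among the quantities so identified. With fewer outcomes, the geometry of intersections leaves room for other rules, and $n+2$ is the exact threshold.

The results have limits. Axioms (U) and (I) do not relate the weights used for different conflict structures, so a rule may jump when a conflict appears. Section 6.1 shows that, for universal rules invariant under lossless noise, removing all discontinuities leaves only imprecise linear pools. The constraints that [14] derives from upper trust and dual trust depend on inclusions between the experts' models, and are not covered by Corollary 1. Finally, the rules of Theorem 2 use selling prices. Theorem 1 remains valid if (I) is strengthened to allow buying prices only, but we have not determined the exact threshold for that variant.
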